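\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,setspace}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}

\begin{document}
\onehalfspacing

\title{\bf A Short Proof of Asymptotic Normality for Bias-Corrected Trimmed Means of Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discarding observations with a small denominator stabilizes an estimator of $\E[B/A]$ but biases it. Sasaki and Ura showed that a polynomial bias correction yields a centered normal limit, with no tail condition on $B/A$. This paper gives a simpler proof of their theorem. It rests on one identity and one dominated-convergence limit, and needs neither an expansion of the trimming bias nor convergence rates for the pieces of the correction. The proof also works under weaker assumptions. It lowers the required order of smoothness from four to three, and it covers a range of trimming thresholds that cannot be enlarged.
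\begin{description}
\item[Keywords] asymptotic normality, dominated convergence, ratio, trimming.
\item[JEL Codes] C13, C14
\end{description}
\end{abstract}

\section{Introduction}\label{sec:introduction}

Many parameters in econometrics, notably those identified by inverse probability weighting, are expectations $\E[B/A]$ in which the denominator can be close to zero. The ratio may then have infinite variance, and the usual normal approximation to its sample mean can fail \citep{KT}. Dropping the observations with $A$ below a threshold $h_n$ controls the variance at the price of a bias. \citet{SU}, henceforth SU, estimate this bias from the derivatives of $m(a)=\E[B\mid A=a]$ at zero. Their main result, Theorem 2 of that paper, states that the corrected estimator is asymptotically normal about the untrimmed parameter.

The proof in SU passes through three intermediate results. Their Theorem 1 expands the trimming bias in truncated moments of $A$, with an integral remainder. Their Lemma 1 compares this expansion with its estimate term by term. For every order of derivative, it derives one rate for the truncated sample moment and another for the derivative estimator, and multiplies the two. Their Lemma 2 makes a separate rate calculation to verify Lyapunov's condition.

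In this paper, we prove the theorem directly, by changing the centering and the scaling. First, we compare the estimator with an infeasible version that replaces each trimmed ratio by its true conditional mean. That version is exactly unbiased, so there is no bias to expand. The Taylor error and the linearization error merge into a single uniform error, which is negligible because it affects only a vanishing fraction of the sample. Second, we scale the variables created by trimming so that they share the envelope $C(1+|B|)$ and tend to zero pointwise. One dominated-convergence limit then disposes of the remainder terms and gives Lyapunov's condition at the same time.

The original proof is itself elementary, and we keep its textbook tools. In particular, SU use Taylor's theorem and Lyapunov's theorem, and they use dominated convergence to show that $P(0<A<h_n)\to0$. What we remove is the bias expansion and the rate calculations. Removing them also improves the result: two little-$o$ hypotheses become big-$O$ hypotheses, and the resulting conditions on $h_n$ are necessary as well as sufficient. One assumption of SU has to be read coordinate by coordinate, as it is in their own proof. Section \ref{sec:a:psi} shows that the statement is false otherwise.

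Several other papers study inference with small denominators. \citet{CH} trim on the size of the ratio, and \citet{MW} trim on the denominator. Both correct the bias under regularly varying tails. \citet{SUpanel} develop a local polynomial correction for panel data, following a suggestion of \citet{GP}. \citet{MSSU} extend the correction of SU to doubly robust estimators, and \citet{Dorn} studies thresholded doubly robust $t$-statistics. These papers treat other estimators or work under other assumptions. The original proof is the only earlier proof of the theorem of SU that we know.

Closest to our point of view are \citet{MW} and \citet{WAD}, and the idea of imputing the trimmed observations is not ours. The former interpret their correction as a local regression adjustment of this kind. The latter build their \textsc{switch} estimator on the same decomposition of the target that we use in \eqref{eq:imputation}. Our contribution is to combine this decomposition with the common envelope to obtain the limit theorem.

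{\bf Notations:} We write $\En$ for the sample average and $\Gn=\sqrt n(\En-\E)$. The Euclidean norm is $|\cdot|$, and $\|X\|_q=\E[|X|^q]^{1/q}$. The letter $C$ stands for finite constants that do not depend on $n$. Results of SU are numbered as in their arXiv version.

{\bf Outline of the paper:} Section \ref{sec:overview} defines the estimator and explains the idea. Section \ref{sec:main} states the theorem, and Section \ref{sec:discussion} compares its assumptions with the original ones. Section \ref{sec:variance} treats the estimated variance, and Section \ref{sec:conclusion} sums up. The whole proof of the theorem is Appendix \ref{sec:proof:main}, which depends on no other result in the paper.

\section{Overview of the Proposed Proof}\label{sec:overview}

The data are $n$ independent copies of $(A,B)$, where $A\ge0$. The target is
\begin{equation}\label{eq:theta}
\theta_0=\lim_{\eta\downarrow0}\E\left[\frac BA\,\ind\{A\ge\eta\}\right],
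\end{equation}
which equals $\E[B/A]$ when $A>0$ and the ratio is integrable. Fix an integer $k\ge2$ and deterministic thresholds $h_n>0$. Suppressing their dependence on $n$, let
\[
W=\frac BA\,\ind\{A\ge h_n\},\qquad T=\ind\{0<A<h_n\},
\]
with $W=0$ when $A=0$. Given estimators $\widehat m^{(\kappa)}(0)$ of the derivatives of $m$ at zero, the estimator of SU is
\begin{equation}\label{eq:estimator}
\widehat\theta(h_n)=\En[W]+\sum_{\kappa=1}^{k-1}\frac{\En[A^{\kappa-1}T]}{\kappa!}\,\widehat m^{(\kappa)}(0).
\end{equation}

The conditional mean of the ratio and its polynomial estimate are
\[
g(a)=\frac{m(a)}a,\qquad
\widehat g(a)=\sum_{\kappa=1}^{k-1}\frac{a^{\kappa-1}}{\kappa!}\,\widehat m^{(\kappa)}(0),
\]
where we set $g(0)=0$. In these terms the estimator and the target take the same form:
\begin{equation}\label{eq:imputation}
\widehat\theta(h_n)=\En[W+T\widehat g(A)],\qquad \theta_0=\E[W+Tg(A)].
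\end{equation}
The proof subtracts the second equation from the first. The remainder terms all involve the factor $T$. They vanish because any fixed observation eventually leaves the interval $(0,h_n)$.

\section{Main Results}\label{sec:main}

We make three assumptions. The first concerns the distribution of the data.

\begin{assumption}\label{a:m}
(i) $m(0)=0$. (ii) For some $\delta>0$, $m$ has a bounded $k$-th derivative on $[0,\delta]$. (iii) $A\ge0$. (iv) $\E[B^4]<\infty$.
\end{assumption}

The ratio need not be integrable, and $A$ may have atoms, including one at zero. The second assumption bounds the threshold from above and from below.

\begin{assumption}\label{a:h}
(i) $nh_n^{2(k-1)}=O(1)$. (ii) $n^{-1}h_n^{-4}=O(1)$.
\end{assumption}

The third says that the derivative estimators have an influence function $\psi=(\psi_1,\dots,\psi_{k-1})'$. This is a function of a single observation, and it may change with $n$.

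\begin{assumption}\label{a:psi}
For each $\kappa\in\{1,\dots,k-1\}$:
(i) $h_n^{\kappa-1}\big(\widehat m^{(\kappa)}(0)-m^{(\kappa)}(0)-\En[\psi_\kappa]\big)=O_p(n^{-1/2})$;
(ii) $\E[\psi_\kappa]=0$; and
(iii) $\|h_n^{\kappa-1}\psi_\kappa\|_4=O(n^{1/4})$.
\end{assumption}

As in SU, the normalization is given by
\begin{equation}\label{eq:z}
Z(h_n)=W+\sum_{\kappa=1}^{k-1}\frac{\E[A^{\kappa-1}T]}{\kappa!}\,\psi_\kappa,
\qquad \sigma(h_n)^2=Var(Z(h_n)).
\end{equation}

\begin{theorem}[Asymptotic Distribution]\label{theorem:main}
Under Assumptions \ref{a:m}--\ref{a:psi}, the limit \eqref{eq:theta} exists and is finite, and
\begin{equation}\label{eq:linear}
\sqrt n\,\big(\widehat\theta(h_n)-\theta_0\big)=\Gn[Z(h_n)]+o_p(1).
\end{equation}
If also $\liminf_n\sigma(h_n)>0$, then
\begin{equation}\label{eq:clt}
\frac{\sqrt n\,\big(\widehat\theta(h_n)-\theta_0\big)}{\sigma(h_n)}\dto\mathcal N(0,1).
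\end{equation}
\end{theorem}

Appendix \ref{sec:proof:main} contains the proof. The estimator, the target, the normalization, and the conclusion \eqref{eq:clt} are exactly those of Theorem 2 of SU.

\section{Discussions of the Assumptions}\label{sec:discussion}

We now check that each assumption follows from the assumption with the same number in SU, so that Theorem \ref{theorem:main} contains their theorem.

\subsection{On Assumption \ref{a:m}}

SU impose Assumption \ref{a:m} and three further conditions: $m^{(k)}$ is continuous near zero, $A\le1$, and $\theta_0$ exists and is finite. We do not use the first two, and the third is part of our conclusion.

\subsection{On Assumption \ref{a:h}}

Part (i) is unchanged. In part (ii), SU require $n^{-1}h_n^{-4}=o(1)$, which is compatible with (i) only if $k\ge4$. Our version also admits $k=3$, with $h_n$ of order $n^{-1/4}$. No further weakening is possible without more restrictions on the distribution, even when the derivatives of $m$ at zero are known.

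\begin{proposition}[Necessity of the Threshold Conditions]\label{proposition:sharp}
Let $h_n\in(0,1)$ tend to zero and violate Assumption \ref{a:h}. Then there is a distribution of $(A,B)$ for which Assumptions \ref{a:m} and \ref{a:psi} hold, with $\widehat m^{(\kappa)}(0)=m^{(\kappa)}(0)$ and $\psi=0$, and $\sigma(h_n)^2\ge1/2$ for all $n$, but \eqref{eq:clt} fails.
\end{proposition}

The distributions are constructed in Appendix \ref{sec:proof:sharp}.

\subsection{On Assumption \ref{a:psi}}\label{sec:a:psi}

In part (i), SU require $o_p(n^{-1/2})$ where we require $O_p(n^{-1/2})$. Part (ii) is unchanged. Part (iii) is printed in SU as
\begin{equation}\label{eq:printed}
\E\left[\big((1,\dots,h_n^{k-2})\,\psi\big)^4\right]^{1/4}=O(n^{1/4}).
\end{equation}
They use it as a bound on each coordinate $h_n^{\kappa-1}\psi_\kappa$. The proof of their Lemma 1 deduces from it a rate for every $\En[\psi_\kappa]$, and the sufficient condition (V) in their Section 4.3 bounds individual coordinates. Our part (iii) states this reading explicitly. One could instead read \eqref{eq:printed} as a bound on the single sum $\sum_\kappa h_n^{\kappa-1}\psi_\kappa$. The theorem would then be false, because the coordinates can cancel.

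\begin{example}[Cancellation]
Let $k=4$ and $h=h_n=n^{-1/5}$. Let $A$ be uniform on $[0,1]$ and $B=0$, so that $m=0$ and $\theta_0=0$. Put
\[
\xi=n\ind\{A>1-1/n\}-1,\qquad \psi=(\xi,\,-\xi/h,\,0)',\qquad \widehat m^{(\kappa)}(0)=\En[\psi_\kappa].
\]
The sum $\sum_\kappa h^{\kappa-1}\psi_\kappa$ is zero, and all the other assumptions of SU hold. Here $Z(h)=3h\xi/4$, so $\sigma(h)=(3h/4)\sqrt{n-1}\to\infty$. Moreover,
\[
\widehat\theta(h)=\En\left[T\left(1-\frac A{2h}\right)\right](N-1),
\]
where $N$ counts the observations with $A>1-1/n$. The first factor has mean $3h/4$ and variance at most $h/n=o(h^2)$. The statistic in \eqref{eq:clt} is therefore $(1+o_p(1))(N-1)$, whose limit is a centered Poisson law. $\triangle$
\end{example}

\section{Variance Estimation}\label{sec:variance}

Let $\widehat Z(h_n)$ be given by \eqref{eq:z} with $\En$ in place of $\E$ and an estimate $\widehat\psi$ in place of $\psi$. Set $\widehat\sigma(h_n)^2=\En[\widehat Z(h_n)^2]-\En[\widehat Z(h_n)]^2$.

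\begin{corollary}[Estimated Variance]\label{corollary:variance}
Suppose that Assumptions \ref{a:m}--\ref{a:psi} hold, that $\liminf_n\sigma(h_n)>0$, and that $\En[|\widehat\psi-\psi|^2]=O_p(1)$. Then \eqref{eq:clt} holds with $\widehat\sigma(h_n)$ in place of $\sigma(h_n)$.
\end{corollary}

This contains Corollary 1 of SU, which assumes that $\widehat\psi$ is consistent in mean square and is proved there with two more lemmas. Appendix \ref{sec:proof:variance} derives it from the limits already obtained for Theorem \ref{theorem:main}.

\section{Conclusion}\label{sec:conclusion}

The bias-corrected trimmed mean is an average in which a vanishing fraction of the ratios has been imputed. Written in this form, it can be analyzed with one identity and one limit. Each condition on the threshold has a single role: the upper bound keeps the Taylor error of order $n^{-1/2}$, and the lower bound supplies an envelope for the retained ratios. Neither condition can be relaxed. We have not treated the separate extensions in SU to data-dependent thresholds and to generated $A$ and $B$.

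\appendix
\section*{Appendix}
\section{Proofs of the Main Results}

We use Lyapunov's theorem in the following form \citep[Theorem 27.3]{Bil}. For each $n$, let the sample consist of $n$ independent copies of a variable $X_n$ with variance $s_n^2>0$. If $\|X_n-\E[X_n]\|_4=o(n^{1/4}s_n)$, then $\Gn[X_n]/s_n\dto\mathcal N(0,1)$.

\subsection{Proof of Theorem \ref{theorem:main}: Asymptotic Distribution}\label{sec:proof:main}

\begin{proof}
Write $h=h_n$ and $Z=Z(h_n)$. Assumption \ref{a:h} (i) forces $h\to0$, so we may take $h<\delta$. By Taylor's theorem and Assumption \ref{a:m} (i)--(ii),
\begin{equation}\label{eq:taylor}
\Big|g(a)-\sum_{\kappa=1}^{k-1}\frac{a^{\kappa-1}}{\kappa!}\,m^{(\kappa)}(0)\Big|\le Ca^{k-1}\qquad(0<a<\delta).
\end{equation}
In particular, $g$ is bounded on $(0,\delta)$. For $\eta<h$, conditioning on $A$ turns the expectation in \eqref{eq:theta} into $\E[W+g(A)\ind\{\eta\le A<h\}]$. Hence $\theta_0$ exists and equals $\E[W+Tg(A)]$, and both equations in \eqref{eq:imputation} hold. Define vectors $V$ and $\varphi$ by
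\[
V_\kappa=T\,\frac{(A/h)^{\kappa-1}}{\kappa!},\qquad \varphi_\kappa=h^{\kappa-1}\psi_\kappa,
\qquad\text{so that}\qquad Z=W+\E[V]'\varphi .
\]

{\bf The limit.} Let $U=(T,\,Tg(A),\,V',\,n^{-1/4}W)$. Then $|U|\le C(1+|B|)$, because $0\le V_\kappa\le1$ and because $n^{-1/4}|W|\le n^{-1/4}h^{-1}|B|\le C|B|$ by Assumption \ref{a:h} (ii). For any fixed value of $(A,B)$, eventually $T=0$ and $W$ is constant, so $U\to0$ pointwise. As $\E[B^4]<\infty$, dominated convergence gives
\begin{equation}\label{eq:limit}
\|U\|_4\to0.
\end{equation}

{\bf The identity.} By \eqref{eq:taylor} and $0\le V_\kappa\le T$, every observation satisfies
\[
\big|T\widehat g(A)-Tg(A)-V'\En[\varphi]\big|\le T\rho_n,
\]
where
\[
\rho_n=Ch^{k-1}+\sum_{\kappa=1}^{k-1}h^{\kappa-1}\big|\widehat m^{(\kappa)}(0)-m^{(\kappa)}(0)-\En[\psi_\kappa]\big|
\]
is common to all observations and is $O_p(n^{-1/2})$ by Assumptions \ref{a:h} (i) and \ref{a:psi} (i). Insert this in \eqref{eq:imputation}, and use $\E[\varphi]=0$ and $\En[V]=\E[V]+n^{-1/2}\Gn[V]$. The result is
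\begin{equation}\label{eq:identity}
\begin{split}
\sqrt n\,\big(\widehat\theta(h)-\theta_0\big)
&=\Gn[W+Tg(A)]+\En[V]'\Gn[\varphi]+O_p(1)\,\En[T]\\
&=\Gn[Z]+\Gn[Tg(A)]+\Gn[V]'\Gn[n^{-1/2}\varphi]+O_p(1)\,\En[T].
\end{split}
\end{equation}

The variables $T$, $Tg(A)$, and $V$ tend to zero in $L^2$ by \eqref{eq:limit}, and so does $n^{-1/2}\varphi$ by Assumption \ref{a:psi} (iii). Neither $\En$ nor $\Gn$ increases the $L^2$ norm, the latter because $\E[\Gn[X]^2]=Var(X)$ for scalar $X$. Thus the last three terms of \eqref{eq:identity} are $o_p(1)$, which proves \eqref{eq:linear}. Finally, again by \eqref{eq:limit} and Assumption \ref{a:psi} (iii),
\begin{equation}\label{eq:lyapunov}
n^{-1/4}\|Z-\E[Z]\|_4\le2\|n^{-1/4}W\|_4+|\E[V]|\cdot\|n^{-1/4}\varphi\|_4\le C\|U\|_4\to0.
\end{equation}
When $\liminf_n\sigma(h)>0$, this gives Lyapunov's condition for $Z$, and \eqref{eq:clt} follows from \eqref{eq:linear}.
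\end{proof}

\subsection{Proof of Proposition \ref{proposition:sharp}: Necessity of the Threshold Conditions}\label{sec:proof:sharp}

\begin{proof}
Let $J$ be a random index in $\{0,1,2,\dots\}$, and let $\varepsilon$ be an independent fair sign. In both cases below, $m^{(\kappa)}(0)=0$ for all $\kappa<k$. Hence $\widehat\theta(h_n)=\En[W]$ and $Z(h_n)=W$. In both cases, the event $J=0$ has probability at least $1/2$, and $W$ has conditional variance one on it. Hence $\sigma(h_n)^2\ge1/2$.

{\bf Case 1:} Assumption \ref{a:h} (i) fails. Choose $n_1<n_2<\cdots$ with $\sqrt{n_j}\,h_{n_j}^{k-1}\ge4^j$, and let $P(J=j)=2^{-j-1}$. Set $A=1$ if $J=0$ and $A=h_{n_j}/2$ if $J=j\ge1$. Let $B=A^k+A\varepsilon$, so that $m(a)=a^k$, $|W|\le2$, and $\sigma(h_n)\le2$. Then
\[
\sqrt n\,\big(\widehat\theta(h_n)-\theta_0\big)=\Gn[W]-\sqrt n\,\E[A^{k-1}T].
\]
The first term is $O_p(1)$. At $n=n_j$, the event $J=j$ alone gives $\sqrt n\,\E[A^{k-1}T]\ge2^{j-k}$. So the statistic in \eqref{eq:clt} tends to $-\infty$ in probability along this subsequence.

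{\bf Case 2:} Assumption \ref{a:h} (ii) fails. Choose increasing $n_j\ge2^{j+1}$ such that $h_{n_j}$ is strictly decreasing and $(j!)^4n_jh_{n_j}^4\le2^{-j}$. Let $P(J=j)=1/n_j$ for $j\ge1$, and give the remaining mass to $J=0$. Set
\[
(A,B)=(1,\varepsilon)\ \text{ if }J=0,\qquad
(A,B)=\big(h_{n_j},\ j!\sqrt{n_j}\,h_{n_j}\varepsilon\big)\ \text{ if }J=j\ge1.
\]
Then $m=0$, $\theta_0=0$, and $\E[B^4]\le2$. At $n=n_j$, we have $W=0$ on $\{J>j\}$, while
\[
\E[W^2\ind\{J=j\}]=(j!)^2,\qquad
\E[W^2\ind\{J<j\}]\le\sum_{l=0}^{j-1}(l!)^2=o\big((j!)^2\big).
\]
It follows that $\sigma(h_{n_j})/j!\to1$ and
\[
\frac{\sqrt{n_j}\,\widehat\theta(h_{n_j})}{j!}=\sum_{i\le n_j:\,J_i=j}\varepsilon_i+o_p(1).
\]
The sum is an integer, so the limit cannot be normal.
\end{proof}

\subsection{Proof of Corollary \ref{corollary:variance}: Estimated Variance}\label{sec:proof:variance}

\begin{proof}
Keep the notation of Appendix \ref{sec:proof:main}, drop the argument $h$, and take $h\le1$. Let $s(X)=(\En[X^2]-\En[X]^2)^{1/2}$ and $Y=(Z-\E[Z])/\sigma$. We have $Var(\En[Y])=1/n$, and $Var(\En[Y^2])\le\E[Y^4]/n\to0$ by \eqref{eq:lyapunov}. Hence $s(Z)/\sigma=s(Y)\to1$ in probability.

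With $\widehat\varphi_\kappa=h^{\kappa-1}\widehat\psi_\kappa$, we have $\widehat Z-Z=\En[V]'(\widehat\varphi-\varphi)+\Gn[V]'n^{-1/2}\varphi$. Since $s$ is a seminorm and $s(X)\le\En[X^2]^{1/2}$,
\[
|\widehat\sigma-s(Z)|\le|\En[V]|\cdot\En\big[|\widehat\psi-\psi|^2\big]^{1/2}+|\Gn[V]|\cdot\En\big[|n^{-1/2}\varphi|^2\big]^{1/2}.
\]
This is $o_p(1)$, because $V$ and $n^{-1/2}\varphi$ tend to zero in $L^2$. As $\liminf_n\sigma>0$, we conclude that $\widehat\sigma/\sigma\to1$ in probability. The claim now follows from Theorem \ref{theorem:main}.
\end{proof}

\end{document}
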